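# Constant Regret in Many-Player Games via Probing and Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an uncoupled learning rule whose individual regret in any $N$-player game with $K$ actions per player is $O(\Lambda\log(2\sqrt N/\Lambda)\log K)$, uniformly over the horizon. The parameter $\Lambda\in[1,\sqrt N]$, which is used to tune the rule, bounds how payoffs react to relative perturbations of the mixed strategies. Abbadi, Laraki and Mertikopoulos proved a bound of $O(N^3\log^2K)$, since lowered to $O(\sqrt N\log K)$. Our bound is never of larger order than the latter. Its dependence on $N$ is logarithmic in single-item auctions, contests and polymatrix games, and polylogarithmic in all but an exponentially small fraction of all games. The players make a few very small probing moves and extrapolate the observed payoffs, which lets them solve a joint fixed-point problem while almost standing still.

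## 1. Introduction

In a repeated game, each player picks a mixed strategy, sees what each action would have earned, and revises the strategy. A player's *regret* is the shortfall of the accumulated payoff relative to the best fixed action. It is now known that learners who follow a common rule can keep their regret bounded forever, in every finite game. However, the known bounds grow polynomially with the number of players. This raises the following question:

> *In which games can each player's regret be constant in time and also nearly independent of the size of the population?*

We study it in the setting of Abbadi, Laraki and Mertikopoulos [1]. Rules are uncoupled [9], and each player observes only their own exact expected payoff vector.

**Our contributions in the context of related work.** We attach to every game a *sensitivity* $\Lambda\in[1,\sqrt N]$ and a *first-order sensitivity* $\lambda\le\min\{2\Lambda,\sqrt N\}$. We then introduce *higher-order optimism by probing and extrapolation* (HOPE).

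**Main Theorem (informal version).** *If all players of a finite game follow HOPE tuned to $\Lambda$, then for every player $i$ and every horizon $T$,*
$$\mathrm{Reg}_i(T)\le 2400\,\Lambda\Big(1+\log_2\frac{\sqrt N}{\Lambda}\Big)(2+\log K).$$
*A variant of HOPE satisfies the same bound with $\lambda^{1/2}N^{1/4}$ in place of $\Lambda$.*

Building on optimistic learning [12], a series of papers reduced the dependence on $T$ from $T^{1/4}$ [15] to polylogarithmic [4] and then logarithmic [5, 14]. Liu, Farina and Ozdaglar [10] and the authors of [1] removed it. The best bound we know of is $O(\sqrt N\log K)$, due to Soleymani and Piliouras [13] and matched by Ha and Luo [7].

| Work | Games | Individual regret, uniformly in $T$ |
|---|---|---|
| [10] | all | $O(N^{21}\log^4K)$ |
| [1] | all | $O(N^3\log^2K)$ |
| [13], [7] | all | $O(\sqrt N\log K)$ |
| This paper | all | $O(\Lambda\log(2\sqrt N/\Lambda)\log K)$ |
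| | single-item auctions, contests, polymatrix games | $O(\log N\log K)$ |
| | all but a fraction $e^{-N^2K^2}$ | $O(\sqrt{\log(NK)}\,\log N\log K)$ |

*Table 1: Horizon-independent regret bounds.*

Our bounds are $o(\sqrt N)\log K$ whenever $\lambda=o(\sqrt N)$. When $\lambda$ has order $\sqrt N$, as in majority voting, we only recover the known order, with a larger constant. For deterministic dynamics, the factor $\log K$ is already necessary in two-player zero-sum games [18].

**How probing helps.** The analysis in [13] bounds the prediction error by the joint movement of all players. The total squared movement is $O(N\log K)$, so the argument needs a step size of order $1/\sqrt N$. We use a step size of order $1/\Lambda$ and spend $m$ extra rounds per step to shrink the prediction error by a factor $2^{-m}$.

A perfect prediction is a fixed point of the map that sends predictions to the payoffs they cause. Iterating this map in actual play would incur the very errors we want to avoid. Our players instead run a heavily damped iteration that stays close to the current profile. They recover the outcome of the undamped iteration by extrapolating in the damping parameter.

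**The closest earlier work.** Our potential, the multiplicative response and the structure of the energy argument come from [13]. With no probes, HOPE is essentially the algorithm of that paper, and we reprove the estimates we need. Higher-order predictors are central to [1, 10]. Fixed-point iteration within blocks of rounds is the idea of clairvoyant learning [11, 6], which bounds regret along a subsequence of rounds. Dagan et al. [3] use complex step sizes to approximate the losses of Optimistic Hedge by polynomials. The damped iteration has the form of Halpern's [8], the extrapolation is Richardson's, and $\Lambda$ is a relative of Fourier growth for Boolean functions [16]. Our contribution is the probing predictor and the bounds it yields.

## 2. Preliminaries

### 2.1. General notation

The pairing $\langle\cdot,\cdot\rangle$ is bilinear, $\mathbf 1$ is the all-ones vector, and $\xi\odot\xi'$ and $\xi^2$ are taken coordinatewise. For a probability vector $p$, the symbols $\mathrm{Var}_p$ and $\mathrm{Cov}_p$ refer to a coordinate drawn from $p$. The largest modulus of an entry of an array is $\|\cdot\|_\infty$. For a positive array $x$ and a complex array $w$ of the same shape, define
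$$|w|_x=\max_a\frac{|w_a|}{x_a},\qquad \|w\|_x=\Big(\sum_a\frac{|w_a|^2}{x_a}\Big)^{1/2},$$
where $a$ ranges over all entries.

### 2.2. Finite games

There are $N\ge2$ players, each with $K\ge2$ actions and a payoff function $u_i:[K]^N\to[-1,1]$. Theorem 1 and its proof are unchanged if some players have fewer actions. Let $\mathcal X\subset\mathbb R^{N\times K}$ be the set of mixed profiles and $\mathcal X^\circ$ the set of fully mixed ones. The payoff field $v$ has entries
$$v_{i\alpha}(x)=\sum_{\alpha_{-i}}u_i(\alpha,\alpha_{-i})\prod_{j\ne i}x_{j\alpha_j}.$$
This formula defines $v$ on all of $\mathbb C^{N\times K}$. An array $w\in\mathbb C^{N\times K}$ is *tangent* if $\sum_\alpha w_{j\alpha}=0$ for every $j$.

### 2.3. Feedback and regret

In round $t$ the players simultaneously choose a profile $x(t)\in\mathcal X$, and player $i$ observes $v_i(x(t))$. With $g_i(x)=v_i(x)-\langle x_i,v_i(x)\rangle\mathbf 1$, the regret is
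$$\mathrm{Reg}_i(T)=\max_\alpha\sum_{t=1}^Tg_{i\alpha}(x(t)).$$
Every round counts in this sum, including the probing rounds introduced below.

### 2.4. Sensitivity

**Definition 1.** The *sensitivity* of the game is the least $\Lambda\ge1$ such that
$$\|v(x+w)\|_\infty\le2\quad\text{for all }x\in\mathcal X^\circ\text{ and all complex tangent }w\text{ with }|w|_x\le1/\Lambda.$$
The *first-order sensitivity* is the least $\lambda\ge1$ such that $\|Dv(x)[w]\|_\infty\le\lambda|w|_x$ for all $x\in\mathcal X^\circ$ and all real tangent $w$.

Every game has $\Lambda,\lambda\le\sqrt N$ by Lemma B.1, and $\lambda\le2\Lambda$ by Cauchy's estimate. The derivative $Dv_{i\alpha}(x)[w]$ is the covariance under $x$ between $u_i(\alpha,\cdot)$ and $\sum_{j\ne i}w_{j\alpha_j}/x_{j\alpha_j}$. Thus $\lambda$ has order $\sqrt N$ only if some payoff has constant correlation with a sum of independent bounded scores, such as a vote count.

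## 3. Algorithm and main result

### 3.1. Potential and response

Set $c=2+\log K$ and $q=c-1$. Following [13], define for $y\in\mathbb R^K$
$$\Psi(y)=c\Big(\sum_\alpha f(y_\alpha/c)^q\Big)^{1/q},\qquad f(s)=\begin{cases}(1-s)^{-1},&s\le0,\\1+s,&s\ge0.\end{cases}$$
The gradient of $\Psi$ is positive. Let $W(y)=\langle\mathbf 1,\nabla\Psi(y)\rangle$ and $Q(y)=\nabla\Psi(y)/W(y)$. Given a step size $\eta$ and a probability vector $p$, the *response* to a prediction $\mu\in\mathbb C^K$ is
$$S_p(\mu)=p\odot\big(\mathbf 1+4\eta(\mu-\langle p,\mu\rangle\mathbf 1)\big).$$
It is affine in $\mu$, and its coordinates sum to one.

### 3.2. The algorithm

The players share a number $L\in[1,\sqrt N]$ and set
$$\eta=\frac1{800L},\qquad\theta=\frac L{\sqrt N},\qquad m=\lfloor\log_2(1/\theta)\rfloor,\qquad\beta_n=1+\frac1{4(m+1)Nn^2}.$$
These choices give
$$2^{-m-1}<\theta,\qquad 1\le\beta_n^k\le1+\frac1{3Nn^2}\quad(0\le k\le m).\tag{1}$$
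Play is divided into epochs of $m+1$ rounds.

**Algorithm 1 (HOPE, player $i$).** Start with $y_{i,0}=0$, $\mu_{i,1}=0$ and $p_{i,1}=Q(0)$. In epoch $n=1,2,\dots$:

1. *Anchor.* Play $x_{i,n}=S_{p_{i,n}}(\mu_{i,n})$ and observe the payoff vector $v_{i,n}$.
2. *Update.* Set $g_{i,n}=v_{i,n}-\langle x_{i,n},v_{i,n}\rangle\mathbf 1$, $\;y_{i,n}=y_{i,n-1}+g_{i,n}$ and $p_{i,n+1}=Q(\eta y_{i,n})$.
3. *Probe.* Put $v_i^0=v_{i,n}$. For $k=1,\dots,m$, play
$$x_i^k=x_{i,n}+(1-\beta_n^k)\big(S_{p_{i,n+1}}(v_i^{k-1})-x_{i,n}\big)$$
and observe the payoff vector $v_i^k$.
4. *Extrapolate.* Let $\Pi_i$ be the vector-valued polynomial of degree at most $m$ with $\Pi_i(\beta_n^k)=v_i^k$ for $0\le k\le m$. Obtain $\mu_{i,n+1}$ by clipping each coordinate of $\Pi_i(0)$ to $[-1,1]$.

The *frozen variant* differs in two places. Step 3 uses $v_i^0$ instead of $v_i^{k-1}$. Step 4 clips coordinate $\alpha$ to $[-1,1]\cap[v^0_{i\alpha}-\theta,\,v^0_{i\alpha}+\theta]$.

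Both rules are deterministic, uncoupled and independent of the horizon. By Lemma A.2, they always play valid mixed strategies.

### 3.3. Regret guarantee

**Theorem 1.** *Let $1\le L\le\sqrt N$. Suppose that either*

*(a) $L\ge\Lambda$ and all players use Algorithm 1, or*

*(b) $L\ge\lambda^{1/2}N^{1/4}$ and all players use the frozen variant.*

*Then every player $i$ satisfies*
$$\sup_{T\ge1}\mathrm{Reg}_i(T)\le B:=2400\,(m+1)\,L\,(2+\log K).$$

The choice $L=\sqrt N$ is admissible in every game. Moreover $(m+1)L\le2^mL\le\sqrt N$, so $B=O(\sqrt N\log K)$ for every choice of $L$. The next proposition gives much smaller admissible values, which depend only on the class of the game.

**Proposition 1.** *Each bound in (i)–(iii) holds if every function $u=u_i(\alpha,\cdot)$ has the stated form.*

*(i) If $u=\int\prod_{j\ne i}\varphi_{j,s}(\alpha_j)\,d\nu(s)$, where the $\varphi_{j,s}$ take values in $[0,1]$ and $\nu$ is a signed measure of total variation at most $2$, then $\Lambda=1$.*

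*(ii) If $u$ is a sum of terms, each depending on at most $D\ge1$ opponents, then $\Lambda\le3D$. The number and size of the terms are unrestricted.*

*(iii) If $u$ can be evaluated by adaptively inspecting the actions of at most $D\ge1$ opponents, then $\Lambda\le\sqrt D$.*

*(iv) If all payoff entries are independent and uniform on $[-1,1]$, then $\Lambda\le8\sqrt{\log_2(8NK)}$ with probability at least $1-e^{-N^2K^2}$.*

Case (i) includes first-price, second-price and all-pay auctions, Tullock contests and fair cost-sharing games (Appendix D). Polymatrix games are case (ii) with $D=1$. Taking $L$ to be the smaller of $\sqrt N$ and the stated bound gives the last two rows of Table 1.

The definition of a coarse correlated equilibrium [2] gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, the distribution $T^{-1}\sum_{t\le T}\bigotimes_ix_i(t)$ is a $(B/T)$-approximate coarse correlated equilibrium.*

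**Remark (adversarial robustness).** The switching rule of [1] applies here too: a player whose regret exceeds $B$ changes permanently to anytime Hedge. Under Theorem 1 nobody switches. Against arbitrary opponents, or if $L$ was chosen too small, the regret is at most $B+2+O(\sqrt{T\log K})$.

## 4. Proof overview

Symbols without a player index denote joint arrays. In particular, $S_n(\mu)=(S_{p_{i,n}}(\mu_i))_i$, so that $x_n=S_n(\mu_n)$ and $v_n=v(x_n)$. Define the prediction error and the displacement by
$$\varepsilon_n=v_n-\mu_n,\qquad d_n=S_{n+1}(v_n)-x_n.$$
Thus $d_n$ is the move the players would make if they predicted no change in payoffs. Put
$$h_n=\|d_n\|_{x_n},\qquad E_n=\sum_{k\le n}\|\varepsilon_k\|_\infty^2,\qquad H_n=\sum_{k\le n}h_k^2.$$
The proof has three parts, carried out in the appendices.

### 4.1. The energy inequality

For arbitrary predictions in $[-1,1]^K$, Proposition C.1 shows that
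$$\Psi(\eta y_{i,n})\le3c+6\eta^2E_n,\qquad H_n\le18Nc+132N\eta^2E_n.\tag{2}$$
The first inequality controls regret at the anchors. The second contains the factor $N$ that we must overcome.

### 4.2. Probing and extrapolation

The probes of epoch $n$ are the values at $\zeta=\beta_n^k$ of a polynomial curve of complex profiles. At $\zeta=0$, the same curve passes through an undamped iterate of the map $x\mapsto S_{n+1}(v(x))$. Since $\eta\Lambda$ is small, payoffs along the curve stay within $O(h_n)$ of $v_n$ on the disc $|\zeta|\le4$. Extrapolation to zero therefore has error $O(2^{-m}h_n)$. Proposition B.1 deduces that
$$\|\varepsilon_{n+1}\|_\infty\le40\,\theta\,h_n.\tag{3}$$
In the frozen variant the curve is a line. Extrapolation then handles small $h_n$, and clipping handles large $h_n$.

### 4.3. Closing the loop

The product $\theta^2N\eta^2$ is a small absolute constant, so (2) and (3) give $\eta^2E_n=O(c)$. Regret at the anchors is therefore $O(c/\eta)$. Each probe has the same regret increment as its anchor, up to a summable error, which accounts for the factor $m+1$.

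## 5. Concluding remarks

Polynomial dependence on the number of players is avoidable in most games and in several standard economic models. Our rule has two limitations. It needs a common upper bound on the sensitivity. It also relies on exact feedback, because extrapolation from closely spaced nodes amplifies noise. We do not know whether the factor $\log(2\sqrt N/\Lambda)$ or the exponent $1/4$ in Theorem 1(b) is necessary, or whether a one-step optimistic rule has the same guarantees.

## Appendix A. The potential and the response

**Lemma A.1.** *We have $\Psi>0$, $\Psi(y)\ge c+\max_\alpha y_\alpha$, $\Psi(0)\le3c$ and $W\le3$. If $\delta=\|\xi\|_\infty\le1/16$, $p=Q(y)$ and $p'=Q(y+\xi)$, then*
$$\Psi(y+\xi)\le\Psi(y)+W(y)\big(\langle p,\xi\rangle+\langle p,\xi^2\rangle\big),\tag{4}$$
$$e^{-2\delta}p\le p'\le e^{2\delta}p,\qquad\|p'-p\|_p^2\le4W(y)\langle p,\xi^2\rangle.\tag{5}$$

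*Proof.* The claims on $\Psi$ follow from $f>0$, $f(s)\ge1+s$ and $K^{1/q}\le e$.

Put $f_\alpha=f(y_\alpha/c)$, $F=\Psi(y)/c$, $r_\alpha=f_\alpha/F$ and $\omega=\min\{1,F\}$. Since $f'=\min\{1,f\}^2$,
$$\partial_\alpha\Psi=r_\alpha^{q-1}\min\{1,f_\alpha\}^2.$$
As $\sum_\alpha r_\alpha^q=1$, the power mean inequality gives $\sum_\alpha r_\alpha^{q-1}\le K^{1/q}$ and $\sum_\alpha r_\alpha^{q+1}\ge K^{-1/q}$. Also $r_\alpha\omega\le\min\{1,f_\alpha\}\le\omega$. Hence
$$\omega^2/e\le W(y)\le e.\tag{6}$$

Next write $\partial_\alpha\Psi=F^{1-q}\phi(y_\alpha)$, where $\phi(s)=f(s/c)^c$ for $s\le0$ and $\phi(s)=f(s/c)^{c-2}$ for $s\ge0$. For $s\ne0$,
$$0\le(\log\phi)'(s)\le\min\{1,f(s/c)\}.\tag{7}$$
The function $\log f$ is $1$-Lipschitz. Along the segment from $y$ to $y+\xi$, therefore, $f_\alpha$ and $F$ change by a factor of at most $e^{\delta/c}$. By (7), $\partial_\alpha\Psi$ changes by a factor of at most $e^{2\delta}\le2$.

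The function $\psi(s)=\Psi(y+s\xi)$ has a Lipschitz derivative on $[0,1]$, and almost everywhere
$$\psi''(s)=\sum_\alpha\xi_\alpha^2\,(\log\phi)'(y_\alpha+s\xi_\alpha)\,\partial_\alpha\Psi(y+s\xi)-(q-1)\frac{\psi'(s)^2}{\psi(s)}\le2W(y)\langle p,\xi^2\rangle.$$
Integrating twice proves (4).

Finally, let $\ell_\alpha=\log\phi(y_\alpha+\xi_\alpha)-\log\phi(y_\alpha)$, so that $p'_\alpha/p_\alpha=e^{\ell_\alpha}/\langle p,e^\ell\rangle$. By (7), $|\ell_\alpha|\le\delta$, which gives the first part of (5). Also by (7), $|\ell_\alpha|\le e^\delta\omega|\xi_\alpha|$. Thus
$$\|p'-p\|_p^2=\frac{\mathrm{Var}_p(e^\ell)}{\langle p,e^\ell\rangle^2}\le e^{4\delta}\langle p,\ell^2\rangle\le e^{6\delta}\omega^2\langle p,\xi^2\rangle.$$
Now use (6) and $e^{11/8}<4$. ∎

**Lemma A.2.** *For every $n$,*
$$|S_{n+1}(\mu)-x_n|_{x_n}\le25\eta\qquad\text{for }\mu\in[-1,1]^{N\times K},\tag{8}$$
$$|S_{n+1}(\mu)-S_{n+1}(\mu')|_{x_n}\le9\eta\|\mu-\mu'\|_\infty\qquad\text{for }\mu,\mu'\in\mathbb C^{N\times K}.\tag{9}$$
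*All anchors and probes are fully mixed, whatever payoff vectors in $[-1,1]^K$ are observed.*

*Proof.* Fix a player and write $p=p_{i,n}$, $p'=p_{i,n+1}$ and $x=x_{i,n}$. Recall that $\eta\le1/800$. Since $\|\eta g_{i,n}\|_\infty\le2\eta$, (5) gives $|p'-p|\le5\eta p$ coordinatewise. By the definition of the response, $|x-p|\le8\eta p$, and $|S_{p'}(\mu_i)-p'|\le8\eta p'$ for $\mu_i\in[-1,1]^K$. Therefore the left side of (8) is at most
$$\frac{8(1+5\eta)+5+8}{1-8\eta}\,\eta\le25\eta.$$
Likewise, $|S_{p'}(\mu_i)-S_{p'}(\mu_i')|\le8\eta\|\mu-\mu'\|_\infty\,p'$, and $8(1+5\eta)/(1-8\eta)\le9$. This proves (9).

Anchors are positive because $x\ge(1-8\eta)p$, and probes are positive by (1) and (8). In both cases the coordinates sum to one. ∎

## Appendix B. The probing predictor

### B.1. Payoffs at complex profiles

**Lemma B.1.** *For $x\in\mathcal X^\circ$ and tangent $w$,*
$$\|v(x+w)\|_\infty\le e^{\|w\|_x^2/2},\qquad\|v(x+w)-v(x)\|_\infty\le\big(e^{\|w\|_x^2}-1\big)^{1/2}.$$
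*The second bound is at most $2\|w\|_x$ when $\|w\|_x\le1$. Moreover, $\Lambda,\lambda\le\sqrt N$.*

*Proof.* Draw the actions $\alpha_j\sim x_j$ independently and let $R=\prod_{j\ne i}(1+w_{j\alpha_j}/x_{j\alpha_j})$. Then $v_{i\alpha}(x+w)=\mathbb E[u_i(\alpha,\alpha_{-i})R]$. Since $w$ is tangent,
$$\mathbb ER=1,\qquad\mathbb E|R|^2=\prod_{j\ne i}\big(1+\|w_j\|_{x_j}^2\big)\le e^{\|w\|_x^2}.$$
Both bounds follow from Cauchy–Schwarz and $\mathbb E|R-1|^2=\mathbb E|R|^2-1$. The remaining claims follow from $e^s-1\le2s$ on $[0,1]$, from $\|w\|_x\le\sqrt N|w|_x$, and, for $\lambda$, by letting $w\to0$ in the second bound. ∎

**Lemma B.2.** *Let $L\ge\Lambda$ and $x\in\mathcal X^\circ$. If $w,w'$ are tangent and $|w|_x,|w'|_x\le1/(2L)$, then*
$$\|v(x+w)-v(x)\|_\infty\le3\|w\|_x,\qquad\|v(x+w+w')-v(x+w)\|_\infty\le8L|w'|_x.$$

*Proof.* For $\|w\|_x\le1$, the first claim follows from Lemma B.1. Otherwise it holds because its left side is at most $3$.

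For the second claim, assume $w'\ne0$. Each entry of
$$s\mapsto v\Big(x+w+\frac{s\,w'}{2L|w'|_x}\Big)-v(x+w)$$
is a polynomial that vanishes at $0$ and is bounded by $4$ on the closed unit disc. Apply Schwarz's lemma at $s=2L|w'|_x$. ∎

### B.2. Extrapolation

**Lemma B.3.** *Let $G$ be a polynomial with $|G-b|\le A$ on the disc $|\zeta|\le4$, for some constant $b$. Let $\Pi$ have degree at most $m$ and agree with $G$ at distinct points $\zeta_0,\dots,\zeta_m\in[1,4/3]$. Then $|\Pi(0)-G(0)|\le2^{-m-1}A\le\theta A$.*

*Proof.* The residue theorem gives Hermite's formula
$$G(0)-\Pi(0)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=4}(G(\zeta)-b)\prod_{k=0}^m\frac{-\zeta_k}{\zeta-\zeta_k}\,\frac{d\zeta}\zeta.$$
Each factor of the product has modulus at most $(4/3)/(8/3)=1/2$. ∎

### B.3. Prediction error control

**Proposition B.1.** *Under either assumption of Theorem 1, inequality (3) holds for all $n\ge1$.*

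*Proof.* Fix $n$. Abbreviate $x=x^0=x_n$, $S=S_{n+1}$, $\beta=\beta_n$, $d=d_n$, $h=h_n$ and $\mu=\mu_{n+1}$. Then
$$d=S(v^0)-x,\qquad\varepsilon_{n+1}=v(S(\mu))-\mu.$$

*Case (a).* Define polynomial curves $X_\ell$ and $G_\ell=v\circ X_\ell$ by
$$X_0(\zeta)=x,\qquad X_{\ell+1}(\zeta)=x+(1-\zeta)\big(S(G_\ell(\zeta/\beta))-x\big).$$
We have $X_\ell(1)=x$ for every $\ell$. Comparing the recursion with step 3 of the algorithm and inducting on $\ell$ gives
$$X_\ell(\beta^k)=x^k,\qquad G_\ell(\beta^k)=v^k\qquad(0\le k\le\min\{\ell,m\}).\tag{10}$$

We claim that for all $\ell$ and all $|\zeta|\le4$,
$$\|G_\ell(\zeta)\|_\infty\le2,\qquad\|G_\ell(\zeta)-v^0\|_\infty\le30h.\tag{11}$$
This is clear for $\ell=0$. Assume it for $\ell$, and write $X_{\ell+1}(\zeta)=x+w+w'$ with the tangent arrays
$$w=(1-\zeta)d,\qquad w'=(1-\zeta)\big(S(G_\ell(\zeta/\beta))-S(v^0)\big).$$
Here $|1-\zeta|\le5$ and $|\zeta/\beta|\le4$. By (8), (9) and the induction hypothesis,
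$$|w|_x\le125\eta,\qquad\|w\|_x\le5h,\qquad|w'|_x\le45\eta\min\{3,30h\}.$$
In particular $|w|_x,|w'|_x\le1/(2L)$. Definition 1 then gives the first half of (11) for $\ell+1$. Lemma B.2 gives the second half:
$$\|G_{\ell+1}(\zeta)-v^0\|_\infty\le15h+360L\eta\cdot30h=28.5\,h.$$

By (10), the polynomial $\Pi=(\Pi_i)_i$ computed by the players interpolates both $G_m$ and $G_{m+1}$. Lemma B.3, applied entrywise with (11), shows that $\Pi(0)$ is within $30\theta h$ of both $G_m(0)$ and $G_{m+1}(0)$.

At the origin the recursion reads $X_{\ell+1}(0)=S(G_\ell(0))$. By induction, $X_\ell(0)\in\mathcal X$ and $G_\ell(0)\in[-1,1]^{N\times K}$. Clipping does not increase the distance to a point of this cube, so
$$\|\mu-G_m(0)\|_\infty\le30\theta h,\qquad\|\mu-v(S(G_m(0)))\|_\infty\le30\theta h.$$
Apply Lemma B.2 with $w=S(G_m(0))-x$ and $w'=S(\mu)-S(G_m(0))$. It applies because $|w|_x\le25\eta$ and $|w'|_x\le18\eta$. Together with (9), it gives
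$$\|v(S(\mu))-v(S(G_m(0)))\|_\infty\le72L\eta\cdot30\theta h\le3\theta h.$$
Hence $\|\varepsilon_{n+1}\|_\infty\le33\theta h$.

*Case (b).* Here $\lambda\le L\theta$, so $\lambda\eta\le\theta/800$. Let $a,a'\in[-1,1]^{N\times K}$. By (8), every convex combination of $x$, $S(a)$ and $S(a')$ is at least $x/2$ entrywise. Integrating $Dv$ along segments and using (8) and (9), we obtain
$$\|v(S(a))-v^0\|_\infty\le50\lambda\eta\le\theta,\tag{12}$$
$$\|v(S(a))-v(S(a'))\|_\infty\le18\lambda\eta\|a-a'\|_\infty\le\theta\|a-a'\|_\infty.\tag{13}$$
By (12), both $v(S(\mu))$ and $v^*:=v(S(v^0))$ lie in the box used for clipping. Thus $\|\varepsilon_{n+1}\|_\infty\le2\theta$, which proves (3) when $h\ge1/5$.

Suppose $h<1/5$, and let $G(\zeta)=v(x+(1-\zeta)d)$. Then $G(\beta^k)=v^k$ for $0\le k\le m$, and $G(0)=v^*$. Lemma B.1 gives $\|v^*-v^0\|_\infty\le2h$, and $\|G(\zeta)-v^0\|_\infty\le10h$ for $|\zeta|\le4$. By Lemma B.3 and clipping, $\|\mu-v^*\|_\infty\le10\theta h$. In particular $\|\mu-v^0\|_\infty\le12h$. Finally, (13) gives
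$$\|\varepsilon_{n+1}\|_\infty\le\|v(S(\mu))-v^*\|_\infty+\|v^*-\mu\|_\infty\le22\theta h.\qquad∎$$

## Appendix C. Proof of the main theorem

### C.1. The energy inequality

**Proposition C.1.** *The inequalities (2) hold for all $i$ and $n$.*

*Proof.* Fix a player $i$ and an epoch $n$, and drop these indices from $x,p,v,g,\mu,\varepsilon,d$. Write $p'=p_{i,n+1}$ and
$$P_{i,n}=\eta^2\,W(\eta y_{i,n-1})\,\langle p,g^2\rangle.$$
Since $x=S_p(\mu)$,
$$\langle p,g\rangle=-4\eta\,\mathrm{Cov}_p(\mu,v)=-2\eta\big(\mathrm{Var}_p\,\mu+\mathrm{Var}_p\,v-\mathrm{Var}_p\,\varepsilon\big).$$
By Cauchy–Schwarz, $\langle p,g\rangle^2\le16\eta^2\,\mathrm{Var}_p\,\mu\le\mathrm{Var}_p\,\mu$. Hence
$$\langle p,g^2\rangle=\mathrm{Var}_p\,v+\langle p,g\rangle^2\le\mathrm{Var}_p\,v+\mathrm{Var}_p\,\mu,$$
and so $\langle p,g\rangle\le-2\eta\langle p,g^2\rangle+2\eta\|\varepsilon\|_\infty^2$.

Apply (4) with $\xi=\eta g$, use $W\le3$, and sum over epochs. This gives
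$$\Psi(\eta y_{i,n})+\sum_{k\le n}P_{i,k}\le3c+6\eta^2E_n,\tag{14}$$
which implies the first inequality in (2).

For the second inequality, expand $d=S_{p'}(v)-S_p(\mu)$ as
$$d=(p'-p)\odot\big(\mathbf 1+4\eta(v-\langle p',v\rangle\mathbf 1)\big)-4\eta\langle p'-p,v\rangle\,p+4\eta\,p\odot(\varepsilon-\langle p,\varepsilon\rangle\mathbf 1).$$
By Cauchy–Schwarz and (5), $|\langle p'-p,v\rangle|\le\|p'-p\|_p\le2\sqrt{P_{i,n}}$. Therefore
$$\|d\|_p\le2(1+12\eta)\sqrt{P_{i,n}}+4\eta\|\varepsilon\|_\infty.$$
Since $x\ge(1-8\eta)p$, another use of Cauchy–Schwarz yields
$$\|d\|_x^2\le\frac{4(1+12\eta)^2+1}{1-8\eta}\big(P_{i,n}+16\eta^2\|\varepsilon\|_\infty^2\big)\le6P_{i,n}+96\eta^2\|\varepsilon\|_\infty^2.$$
Sum over players and epochs, and use (14) with $\Psi>0$. We get $H_n\le6N(3c+6\eta^2E_n)+96N\eta^2E_n$, as required. ∎

### C.2. Proof of Theorem 1

We have $\|\varepsilon_1\|_\infty\le1$ and $(40\theta\eta)^2=1/(400N)$. Propositions B.1 and C.1 give
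$$\eta^2E_n\le\eta^2+\frac{H_n}{400N}\le\eta^2+0.045\,c+0.33\,\eta^2E_n.$$
Thus $\eta^2E_n\le c/10$, and (2) yields $\Psi(\eta y_{i,n})\le3.6\,c$. By Lemma A.1,
$$\max_\alpha\,(y_{i,n})_\alpha\le2.6\,c/\eta\qquad\text{for all }n\ge0.\tag{15}$$

It remains to account for the probes. By (1) and (8), every probe of epoch $n$ satisfies $\|x_j^k-x_{j,n}\|_1\le25\eta/(3Nn^2)$ for each player $j$. The quantity $g_{i\alpha}(x)$ is the expectation under $\bigotimes_jx_j$ of a fixed function bounded by $2$. Hence
$$|g_{i\alpha}(x^k)-g_{i\alpha}(x_n)|\le2\sum_j\|x_j^k-x_{j,n}\|_1\le\frac{17\eta}{n^2}.$$
The sum of these errors over all probes of all epochs is at most $m$.

Write $T=(n-1)(m+1)+k$ with $1\le k\le m+1$. Replacing each probe by its anchor and using (15),
$$\sum_{t\le T}g_{i\alpha}(x(t))\le(m+1-k)(y_{i,n-1})_\alpha+k\,(y_{i,n})_\alpha+m\le\frac{3(m+1)c}{\eta}=B.\qquad∎$$

## Appendix D. Sensitivity of specific games

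*Proof of Proposition 1.* Let $z=x+w$, where $x\in\mathcal X^\circ$ and $w$ is tangent with $|w|_x\le\rho$. Write $u(z)=v_{i\alpha}(z)$. In each case we take $\rho$ to be the reciprocal of the claimed bound and show that $|u(z)|\le2$. By Cauchy–Schwarz and tangency,
$$\|z_j\|_1^2\le1+\|w_j\|_{x_j}^2\le1+\rho^2.\tag{16}$$

(i) Here $\rho=1$. For $\varphi\in[0,1]^K$,
$$|\langle z_j,\varphi\rangle|\le\langle x_j,\varphi\rangle+|\langle w_j,\mathbf 1-\varphi\rangle|\le\langle x_j,\varphi\rangle+\langle x_j,\mathbf 1-\varphi\rangle=1.$$
Each product therefore has modulus at most one at $z$, and $|u(z)|\le2$.

(ii) Here $\rho=1/(3D)$. Write $w=a+\mathrm ib$ with $a,b$ real. The polynomial
$$G(s)=u\big(x+a+s\,b\,(1-\rho)/\rho\big)$$
has degree at most $D$. For $s\in[-1,1]$ its argument lies in $\mathcal X$, so $|G(s)|\le1$. Bernstein's classical growth inequality states that such a polynomial satisfies $|G(\mathrm i\tau)|\le(\tau+\sqrt{1+\tau^2})^D\le e^{D\tau}$ for $\tau\ge0$. Taking $\tau=\rho/(1-\rho)\le1/(2D)$ gives $|u(z)|\le\sqrt e$.

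(iii) Here $\rho=1/\sqrt D$. If player $j$ is inspected first, then $u(z)=\sum_az_{ja}u^a(z)$, where $u^a$ is the restriction of $u$ to $\alpha_j=a$. Each $u^a$ needs at most $D-1$ inspections. Induction and (16) give $|u(z)|\le(1+\rho^2)^{D/2}\le\sqrt e$.

(iv) Let $\|u\|_*$ be the supremum of $|u(z')|$ over Euclidean unit vectors $z'_j\in\mathbb C^K$, and put $M=8NK$. We first bound $\|u\|_*$ by a standard net argument (compare [17]).

The unit sphere of $\mathbb C^K$ has a $1/(2N)$-net with at most $(5N)^{2K}$ points. Replacing arguments one at a time shows that $\|u\|_*$ is at most twice the maximum of $|u|$ over tuples of net points. For a fixed tuple, Hoeffding's inequality for the real and imaginary parts gives $\mathbb P(|u(z')|>4NK)\le4e^{-4N^2K^2}$. So all $NK$ functions $u_i(\alpha,\cdot)$ satisfy $\|u\|_*\le M$, except with probability at most
$$4NK\,(5N)^{2NK}e^{-4N^2K^2}\le e^{-N^2K^2}.$$

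Now assume $\|u\|_*\le M$ and take $\rho=1/(8\sqrt{\log_2M})\le1/8$. Put $t_j=\sum_ax_{ja}(1-x_{ja})$ and $\tau=\sum_{j\ne i}t_j$. Tangency gives $|w_{ja}|\le\rho\min\{x_{ja},1-x_{ja}\}$, so $\|w_j\|_1\le2\rho t_j$. Using the first inequality of (16) and $2x_{ja}+|w_{ja}|\le2$, we obtain
$$\|z_j\|_1^2\le1+2\rho^2t_j,\qquad\|z_j\|_2^2\le1-t_j+2\|w_j\|_1\le1-t_j/2.$$
Consequently,
$$|u(z)|\le\min\Big\{\prod_{j\ne i}\|z_j\|_1,\;M\prod_{j\ne i}\|z_j\|_2\Big\}\le\min\big\{e^{\rho^2\tau},\,Me^{-\tau/4}\big\}.$$
If $\tau\ge4\log M$, the second term is at most $1$. Otherwise the first is at most $M^{4\rho^2}\le2$. ∎

**Examples for case (i).** Let values and bids lie in $[0,1]$. Fix a bidder with value $V$ and bid $b$, and let $b_j$ denote the opposing bids. If ties are broken by a fixed priority, the winning indicator $\chi$ is a product of indicators, one per opponent. With uniform tie-breaking, $\chi$ is an average of such products. The first-price, all-pay and second-price payoffs are, respectively,
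$$(V-b)\chi,\qquad V\chi-b,\qquad(V-b)\chi+\int_0^b\prod_{j\ne i}\mathbf 1\{b_j\le s\}\,ds.$$

In a Tullock contest with efforts in $(0,1]$, the payoff is
$$\frac{Vb}{b+\sum_{j\ne i}b_j}-b=V\int_0^\infty be^{-sb}\prod_{j\ne i}e^{-sb_j}\,ds-b.$$

In fair cost sharing, an action is a set of resources of total cost at most one. A user of resource $r$ pays the fraction $\int_0^1\prod_{j\ne i}(1-s\mathbf 1\{r\in\alpha_j\})\,ds$ of its cost.

In each example the total weight of the products is at most $2$, so $\Lambda=1$.
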